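# What the Re-entry Law Determines in Regenerative MCMC: Uniform Convergence Bounds and Exact Conditions for Adaptive Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brockwell and Kadane obtain a regenerative sampler for a distribution $\pi$ by running an ergodic chain with an artificial atom and deleting its visits to the atom. We replace their ergodicity hypothesis by a condition on one transition: the normalized flow out of the atom has $\pi$-density at least $s$, where $s$ is a positive function that need not be bounded away from zero. All invariant kernels with this property, started at the atom, satisfy one total variation bound. The bound has the correct worst-case order when $s$ has a polynomial or logarithmic lower tail.

We then let the kernel change within this class at regeneration times. The output converges to $\pi$ under every diminishing adaptation rule if and only if $\int\log(1/s)\,d\pi<\infty$. For the Brockwell–Kadane hybrid sampler, this says that $\pi$ has finite relative entropy with respect to the re-entry proposal. If the output is also thinned by an independent fair coin, it converges under every adaptation rule if and only if $y\,\pi\{\log(1/s)>y\}\to0$ as $y\to\infty$. We also characterize the integrable functions that obey the strong law under every rule, and repair a periodicity gap in the original theorem.

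**Keywords:** regenerative simulation, artificial atom, adaptive Markov chain Monte Carlo, containment, relative entropy, convergence rates

## 1 Introduction

Regeneration divides the output of a Markov chain Monte Carlo (MCMC) simulation into independent tours. Tours can be used to assess Monte Carlo error, distributed among processors, or generated with different tuning parameters. The usual way to find them is the splitting construction of Nummelin (1978), brought into MCMC by Mykland et al. (1995).

Brockwell and Kadane (2002) take another route. They add a state $\alpha$ to the space, run a chain whose target is a mixture of $\pi$ and a point mass at $\alpha$, and erase the visits to $\alpha$. Their Theorem 2.1 asserts that if the enlarged chain is ergodic, then the remaining sequence is an ergodic regenerative chain with limit $\pi$. Lee et al. (2014) use the construction for perfect simulation of uniformly ergodic chains. Related samplers are studied by Sahu and Zhigljavsky (2003), Wang et al. (2021) and Douc et al. (2022).

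That theorem assumes ergodicity, gives no rate, and concerns a fixed kernel. Its authors also leave open the effect of the transition out of $\alpha$ on the tours. Later work addresses these matters under further assumptions.

For fixed kernels, the closest results concern independence samplers. A hybrid containing an independence step with bounded importance weights is uniformly ergodic (Tierney, 1994). For the independence sampler with unbounded weights, rates are given by Jarner and Roberts (2002), Andrieu et al. (2022), Deligiannidis et al. (2024) and Daeijavad and Asoodeh (2026). The comparison methods of Andrieu et al. also allow bounds to be transferred between kernels.

For adaptation at regeneration times, Gilks et al. (1998) prove consistency of estimators under technical conditions on the tours. Convergence in distribution of adaptive samplers is usually deduced from diminishing adaptation together with a stability condition called containment (Roberts and Rosenthal, 2007). Stability is then checked through simultaneous drift conditions or related hypotheses; see Atchadé and Fort (2010), Craiu et al. (2015), Laitinen and Vihola (2024) and Chotard (2026). Schemes that adapt increasingly rarely are likewise analysed under simultaneous drift or contraction (Chimisov et al., 2018; Hofstadler and Rudolf, 2026).

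In this paper we assume only invariance and a positive lower bound on the re-entry density. We make no assumption of irreducibility, reversibility, drift or containment. For a fixed kernel we obtain the conclusion of Brockwell and Kadane with a rate common to the whole class, and identify a kernel with the worst possible tours. For adaptation at regeneration times we obtain conditions that are necessary as well as sufficient for convergence under all rules of a given type. The main observation is that invariance limits how much probability a kernel can keep away from the atom, however it moves elsewhere.

Section 2 describes the construction and states the convergence theorems. Section 3 treats estimation and shows which algorithms are covered. Section 4 works out examples, and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 The Method

Let $\pi$ be a probability measure on a standard Borel space $E$. Put $E^*=E\cup\{\alpha\}$ and $\pi_p^*=(1-p)\pi+p\delta_\alpha$ for $0<p<1$. We write $\mu(h)=\int h\,d\mu$ and $\|\mu\|=\sup_{|h|\le1}|\mu(h)|$, and $\mathcal L(X)$ denotes the law of $X$.

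Let $\{Y_t\}$ start at $\alpha$ and have a kernel $P$ that leaves $\pi_p^*$ invariant. A *tour* is a nonempty excursion of this chain in $E$. Joining successive tours gives a sequence $\{Z_t,\ t\ge0\}$. The tour lengths are $N_1,N_2,\ldots$, and we set $T_0=0$ and $T_j=N_1+\cdots+N_j$.

Ergodicity of $\{Y_t\}$ does not by itself make $\{Z_t\}$ ergodic. Take $E=\{1,2\}$ and

$$P(\alpha,\alpha)=P(\alpha,1)=\tfrac12,\qquad P(1,2)=P(2,\alpha)=1.$$

This chain is irreducible and aperiodic, and its limit is $\pi^*_{1/2}$ with $\pi$ uniform. Yet $\{Z_t\}$ is $1,2,1,2,\ldots$. Thus the aperiodicity claim in Theorem 2.1 of the 2002 report fails as stated. The concrete algorithms of that report are unaffected, as Section 3.2 shows.

### 2.1 A Fixed Kernel

Let $K=K_P$ be the restriction of $P$ to $E$. Invariance says that $(1-p)\pi K+pP(\alpha,\cdot)=(1-p)\pi$ on $E$. Hence there is a function $s_P:E\to[0,1]$, the *re-entry density*, such that

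$$pP(\alpha,dx)=(1-p)s_P(x)\pi(dx),\qquad \pi K=(1-s_P)\pi. \tag{1}$$

Put $\sigma_P=\pi(s_P)$. When $\sigma_P>0$, each tour starts with law $\nu_P=s_P\pi/\sigma_P$.

Fix a measurable function $s:E\to(0,1]$. Let $\mathcal P(s)$ be the class of all kernels on $E^*$ that leave some $\pi_p^*$ invariant and satisfy $s_P\ge s$ almost everywhere. Define

$$\sigma=\pi(s),\qquad F(r)=\pi\{s<r\},$$

$$\psi(u)=\sup\{\pi(f(1-s)):0\le f\le1,\ \pi(f)\le u\},\qquad m_0=1,\quad m_{n+1}=\psi(m_n).$$

The function $\psi$ is nondecreasing and the sequence $m_n$ is nonincreasing. For $0<r\le1$ we have $1-s\le1-r+r1_{\{s<r\}}$, so

$$m_{n+1}\le(1-r)m_n+rF(r),\qquad m_n\le(1-r)^n+F(r). \tag{2}$$

In particular, $m_n\to0$.

**Theorem 2.1** *Let $P\in\mathcal P(s)$.*

1. *The tours are almost surely finite, independent and identically distributed. The sequence $\{Z_t\}$ is a $\pi$-invariant Markov chain with regeneration times $T_j$, and*
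$$\mathbb E N_1=1/\sigma_P,\qquad \mathbb E(N_1-n)^+\le m_n/\sigma\quad(n\ge0). \tag{3}$$

2. *For all $t\ge0$,*
$$\|\mathcal L(Z_t)-\pi\|\le2m_t/\sigma. \tag{4}$$
*The chain on $E$ also converges to $\pi$ in total variation from every point from which $\{Y_t\}$ reaches $\alpha$ almost surely. This includes $\pi$-almost every point.*

*The bounds cannot be improved beyond the following limits.*

3. *Some kernel in $\mathcal P(s)$ satisfies $\|\mathcal L(Z_t)-\pi\|\ge F(\sigma/(2t+2))$ for all $t$. If $\pi$ is uniform on $(0,1)$ and $s$ is nondecreasing, then a single kernel in $\mathcal P(s)$ gives equality in (3) for every $n$.*

Every distribution of $s$ can be realized by a nondecreasing function on $(0,1)$. So (3) is the best possible bound in terms of that distribution.

The theorem also repairs the original result under its own hypothesis. Toss a fair coin for each $Z_t$, independently of the simulation, and retain $Z_t$ on heads. Call the retained sequence $\{Z'_n,\ n\ge0\}$. Geometric subsampling is a classical way to remove periodicity (Meyn and Tweedie, 1993). Here it also makes the re-entry density positive.

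**Corollary 2.2** *Suppose that $\{Y_t\}$ converges to $\pi_p^*$ in total variation from every starting point. Then $\{Z'_n\}$ is a regenerative Markov chain that converges to $\pi$ from every starting point. It satisfies (3) and (4) with $s$ replaced by the almost everywhere positive density $s'$ of $\sum_{i\ge0}2^{-i}(s_P\pi)K^i$ with respect to $\pi$.*

### 2.2 Kernels Chosen at Regeneration Times

An *adaptation rule* consists of a filtration $(\mathcal F_j)$ and random kernels $P_j$ from a measurably indexed subfamily of $\mathcal P(s)$. The kernel $P_j$ is $\mathcal F_{j-1}$-measurable. The $j$th tour is $\mathcal F_j$-measurable and, given $\mathcal F_{j-1}$, has the law of a tour of $P_j$. We form $Z_t$ and $Z'_n$ as before. The coins are independent of the rule.

Let $\Gamma_t=P_j$ for $T_{j-1}\le t<T_j$, and put

$$d(P,P')=\int\|K_P(x,\cdot)-K_{P'}(x,\cdot)\|\,\pi(dx).$$

The rule is *diminishing* if $d(\Gamma_{t-1},\Gamma_t)\to0$ in probability. This is weaker than the usual condition, which has a supremum over $x$ in place of the integral.

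**Theorem 2.3** *Consider adaptation rules with kernels in $\mathcal P(s)$.*

1. *We have $\|\mathcal L(Z_t)-\pi\|\to0$ for every diminishing rule if and only if*
$$\int\log(1/s)\,d\pi<\infty. \tag{5}$$

2. *We have $\|\mathcal L(Z'_n)-\pi\|\to0$ for every rule, diminishing or not, if and only if*
$$\lim_{r\downarrow0}F(r)\log(1/r)=0. \tag{6}$$
*In that case the convergence is uniform over all rules.*

Condition (5) implies (6), and Section 4.2 shows that the converse is false. Inequality (15) in the appendix is a finite-time form of part 1.

## 3 Simulation Algorithms

We now consider averages of the output, and then the samplers to which the results apply.

### 3.1 Estimating Expectations

Under adaptation the tours are neither independent nor identically distributed. Integrability of a function is then no longer enough for the strong law. The next result gives the exact additional requirement.

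**Theorem 3.1** *Let $h\in L^1(\pi)$. The averages $t^{-1}\sum_{u<t}h(Z_u)$ converge almost surely to $\pi(h)$ under every adaptation rule in $\mathcal P(s)$ if and only if*

$$\int\bigl(|h-\pi(h)|-\eta\bigr)^+\log(1/s)\,d\pi<\infty\qquad\text{for every }\eta>0. \tag{7}$$

*If (7) fails, there is a deterministic sequence of kernels for which this convergence fails almost surely.*

Under (7), the usual ratio estimator based on complete tours is strongly consistent, since it is the subsequence $t=T_n$.

### 3.2 Constructing Kernels in $\mathcal P(s)$

Suppose that $\pi$ has density $\tilde\pi/\beta$, with $\beta$ unknown, and take $E=\{\tilde\pi>0\}$. Choose a constant $k>0$, a probability density $\phi$ that is positive on $E$, and any $\pi$-invariant *inner kernel* $R$.

The hybrid sampler of Brockwell and Kadane (2002, Algorithm 3.1) moves as follows.

- From $x\in E$, draw $y\sim R(x,\cdot)$. Go to $\alpha$ with probability $s(y)=\min\{1,k\phi(y)/\tilde\pi(y)\}$, and otherwise go to $y$.
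- From $\alpha$, draw $y\sim\phi$. Go to $y$ with probability $\min\{1,\tilde\pi(y)/(k\phi(y))\}$, and otherwise remain at $\alpha$.

Its restriction to $E$ is

$$K(x,dy)=R(x,dy)(1-s(y)), \tag{8}$$

and (1) holds with $p=k/(\beta+k)$ and $s_P=s$. The inner kernel does not affect $s_P$. Thus Theorem 2.1 applies even when $R$ is reducible or periodic.

Their other construction is a Metropolis–Hastings chain on $E^*$ with proposal $g$. Its re-entry density is $\min\{g(x,\alpha),\,kg(\alpha,x)/\tilde\pi(x)\}$, which is positive under their assumptions. Theorem 2.1 covers it too.

### 3.3 Adapting the Kernel

Let $\omega=\tilde\pi/(\beta\phi)$ be the importance weight. For the hybrid sampler, $\log(1/s)=\log^+(\beta\omega/k)$. Also $\pi(\log^-\omega)\le1/e$, so (5) is equivalent to $\pi(\log\omega)<\infty$. All the counterexamples used to prove necessity in Appendix A have the form (8), with $s$ fixed. This gives the following result.

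**Corollary 3.2** *Fix $\phi$ and $k$, and let the hybrid sampler choose any $\pi$-invariant inner kernel at each regeneration time.*

1. *The output converges to $\pi$ in total variation under every diminishing rule if and only if the relative entropy $\pi(\log\omega)$ is finite.*
2. *The thinned output converges under every rule if and only if $y\,\pi\{\log\omega>y\}\to0$ as $y\to\infty$.*

*Both equivalences remain true if each inner kernel is required to be reversible and uniformly ergodic. The first also remains true if diminishing adaptation is defined by a supremum over states.*

The re-entry step may be adapted as well. If $k_j\phi_j\ge k\phi$ for all $j$, the kernels stay in $\mathcal P(s)$. It is enough to keep $k_j$ bounded below and to give a fixed positive density a fixed weight in $\phi_j$.

Brockwell and Kadane ask whether parallel processors may adapt using one another's output, given that short tours arrive first. Such a scheme fits Section 2.2, provided the tours are joined in the order in which they were *launched* and none is abandoned. Give each launched tour an independent seed, which also determines its running time. Everything known at the $j$th launch is a function of the first $j-1$ seeds, and these generate $\mathcal F_{j-1}$.

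## 4 Examples

### 4.1 Polynomial Tails

Suppose that $F(r)\le Cr^b$, with $b>0$ and $C\ge1$. While $m_n>0$, taking $r=(m_n/2C)^{1/b}$ in (2) gives $m_{n+1}\le m_n(1-r/2)$. Hence $m_n^{-1/b}$ increases by at least a fixed positive amount at each step, and $m_n=O(n^{-b})$. If $F(r)\asymp r^b$ as $r\downarrow0$, Theorem 2.1 yields

$$\sup_{P\in\mathcal P(s)}\|\mathcal L(Z_t)-\pi\|\asymp t^{-b}.$$

For a unit exponential target and an exponential re-entry proposal of rate $c>1$, the exponent is $b=1/(c-1)$.

If $\omega$ has a finite moment of order $1+b$ under $\phi$, then $F(r)=O(r^b)$ by Markov's inequality. Deligiannidis et al. (2024) obtain the rate $t^{-b}$ for the independence sampler under this condition. Here the same rate holds for the hybrid sampler, uniformly over all inner kernels.

### 4.2 A Normal Proposal and a Heavy-Tailed Target

Let $\phi$ be standard normal and let $\pi$ be Student's distribution with $\kappa$ degrees of freedom. The weight has no finite moment of order greater than one under $\phi$. We have $\log(1/s(x))\sim x^2/2$, so $F(r)\asymp(\log(1/r))^{-\kappa/2}$.

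By Theorem 2.1 and (2) with $r=t^{-1/2}$, the worst fixed-kernel rate has order $(\log t)^{-\kappa/2}$. Conditions (5) and (6) both hold exactly when $\kappa>2$. For $\kappa>1$, the sample mean is strongly consistent under every rule exactly when $\kappa>3$.

Now take the target density proportional to $(e+|x|)^{-3}/\log(e+|x|)$. Its second moment is infinite, but $x^2\pi\{|X|>x\}\to0$. So (6) holds and (5) fails. Some diminishing rule prevents convergence of $Z_t$, although $Z'_n$ converges under every rule.

### 4.3 Adaptation That Does Not Diminish

The diminishing condition cannot be dropped from part 1 of Theorem 2.3. Let $\pi$ be uniform on $\{1,2\}$ and let $s=1/2$. For tours starting at a time of the form $2^i$, take $K(1,1)=1/2$ and all other entries zero. This kernel has $\nu_P=(1/3,2/3)$. For all other tours take $K=0$.

Time $2^i$ is a regeneration time unless one of the earlier exceptional tours lasts more than $2^{i-1}$ steps. Hence $\mathbb P(Z_{2^i}=2)\to2/3$.

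## 5 Discussion

A positive lower bound on the re-entry density guarantees convergence for every fixed invariant kernel. Its logarithmic tail decides whether that guarantee survives adaptation. For the hybrid sampler, the conditions can be checked from the target and the re-entry proposal, before any inner kernel or tuning rule is chosen.

These are worst-case results. When one of the conditions fails, some rule fails, but a particular rule may still work. A good inner kernel may converge much faster than (4), and a poor proposal in high dimension may make that bound numerically useless. The upper and lower total variation bounds agree in order in the polynomial and logarithmic cases above, but we have not shown that they agree for every $s$. Adaptation within a tour is not covered.

## A Appendix

We first bound the tours, then treat a fixed kernel, and then prove the adaptive results.

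Write a tour as $X_0,\ldots,X_{N-1}$, and let $H(g)=\sum_{i<N}g(X_i)$. For the $j$th tour we write $H_j(g)$, and we put $\sigma_j=\sigma_{P_j}$. Let $\bar h=h-\pi(h)$. We choose versions with $s_P\ge s$ everywhere.

Any sub-Markov kernel with $\pi K=(1-s)\pi$ comes from a member of $\mathcal P(s)$. To see this, take $p=1/2$ and $P(\alpha,dx)=s(x)\pi(dx)$, and send all remaining mass to $\alpha$. In particular, (8) defines a member of $\mathcal P(s)$ for any $s$ and any $\pi$-invariant $R$.

### A.1 Bounds on the Tours

**Lemma A.1** *For $P\in\mathcal P(s)$, the tours are finite and (3) holds. For measurable $g\ge0$ and integers $v\ge1$,*

$$\mathbb E H(g)=\frac{\pi(g)}{\sigma_P},\qquad \mathbb E H(g)^2\le\frac{4\pi(g^2/s)}{\sigma},\qquad \mathbb P(N>v)\le q_v:=\frac{2m_{\lfloor v/2\rfloor}}{\sigma v}. \tag{9}$$

**Proof:** By (1),

$$\pi(K^{n+1}1)=\pi((1-s_P)K^n1)\le\psi(\pi(K^n1)).$$

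Thus $\pi(K^n1)\le m_n\to0$, and $\alpha$ is reached almost surely from $\pi$-almost every point. Since $\sigma_P\nu_P=\pi-\pi K$, telescoping gives

$$\sigma_P\sum_{i\ge n}\nu_PK^i=\pi K^n. \tag{10}$$

The measure $\nu_PK^i$ is the law of $X_i$ on $\{N>i\}$. Taking total masses in (10) proves (3). Taking $n=0$ gives the first identity in (9), which is Kac's formula. Markov's inequality for $(N-\lfloor v/2\rfloor)^+$ gives the last bound.

For the second moment we use the device behind Garsia's (1973) inequality for increasing processes. Fix $c>0$, and let $\Phi(0)=0$ and $\Phi'(x)=2(x\wedge c)$. Write $H=H(g)$ and $H^{(i)}=\sum_{i\le u<N}g(X_u)$. By convexity,

$$(H\wedge c)^2\le\Phi(H)\le\sum_{i<N}g(X_i)\Phi'(H^{(i)}).$$

The Markov property and Kac's formula give

$$\mathbb E(H\wedge c)^2\le\frac2{\sigma_P}\int g(x)\,\mathbb E_x(H\wedge c)\,\pi(dx)=2\,\mathbb E\Bigl[\frac{g(X_0)}{s_P(X_0)}(H\wedge c)\Bigr].$$

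By the Cauchy–Schwarz inequality, $\mathbb E(H\wedge c)^2\le4\pi(g^2/s_P)/\sigma_P$. Let $c\to\infty$. $\square$

### A.2 Convergence for a Fixed Kernel

**Proof of Theorem 2.1:** The chain leaves $\alpha$ with positive probability. By Lemma A.1 and the strong Markov property, it produces infinitely many finite, independent and identically distributed tours. With $e=1-K1$, their concatenation is a Markov chain with kernel

$$Q(x,dy)=K(x,dy)+e(x)\nu_P(dy).$$

Since $\pi(e)=\sigma_P$, equation (1) gives $\pi Q=\pi$. This proves part 1.

For part 2 we couple the time reversal. By (1), there is a Markov kernel $\hat K$ with

$$\pi(dx)K(x,dy)=\pi(dy)(1-s_P(y))\hat K(y,dx).$$

Put $\hat\nu=e\pi/\sigma_P$. The reversal of $Q$ is then

$$\hat Q(y,\cdot)=(1-s_P(y))\hat K(y,\cdot)+s_P(y)\hat\nu\ \ge\ s(y)\hat\nu .$$

Start two $\hat Q$-chains independently from $\pi$. If they have not yet merged and are at $(y,y')$, merge them with probability $s(y)\wedge s(y')$ by giving them a common draw from $\hat\nu$. Otherwise move them by their residual kernels. After merging they move together. Each chain has law $\pi$ at all times.

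Let $u_t$ be the probability that they have not merged by time $t$. On that event select the coordinate with the smaller value of $s$. Its sub-probability law is at most $2\pi$, so it equals $2f\pi$ with $0\le f\le1$ and $\pi(f)=u_t/2$. Therefore

$$u_{t+1}=2\pi(f(1-s))\le2\psi(u_t/2),$$

and induction gives $u_t\le2m_t$.

The density of $Z_t$ with respect to $\pi$ is $f_t=\hat Q^tf_0$, where $f_0=s_P/\sigma_P$ takes values in $[0,1/\sigma]$. Hence

$$\pi(|f_t-1|)\le\iint|f_t(y)-f_t(y')|\,\pi(dy)\pi(dy')\le u_t/\sigma,$$

which proves (4). For a starting point from which $\alpha$ is reached almost surely, condition on the first regeneration time and apply (4) and dominated convergence.

For part 3, first take $R$ to be the identity in (8). Each tour then repeats its initial state, as in the self-regenerative sampler of Sahu and Zhigljavsky (2003). So $Z_t$ is the initial state of one of the first $t+1$ tours. For $A=\{s<\sigma/(2t+2)\}$ this gives

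$$\mathbb P(Z_t\in A)\le(t+1)\pi(s1_A)/\sigma\le\pi(A)/2,$$

and hence $\|\mathcal L(Z_t)-\pi\|\ge\pi(A)$.

Next let $\pi$ be uniform on $(0,1)$ and $s$ nondecreasing, so that $\psi(u)=\int_0^u(1-s)$. For $x<\psi(1)$, let $K(x,\cdot)$ be the point mass at the unique $y$ with $\psi(y)=x$. Otherwise let $K(x,\cdot)=0$. Then $K1_{(0,u)}=1_{(0,\psi(u))}$. It follows that $\pi K=(1-s)\pi$ and $\pi(K^n1)=m_n$. By (10), equality holds in (3). $\square$

**Proof of Corollary 2.2:** The limit $\pi_p^*$ is invariant. From every point the probability of reaching $\alpha$ is at least $p$, so by Lévy's zero–one law it is one. Thus $\pi(K^n1)\to0$, and telescoping gives $\sum_i(s_P\pi)K^i=\pi$. This shows that $s'>0$ almost everywhere.

Observe $\{Y_t\}$ only at its visits to $\alpha$ and its retained visits to $E$. The result is a Markov chain whose kernel $P'$ satisfies

$$K_{P'}=\sum_{i\ge1}2^{-i}K^i,\qquad \pi K_{P'}=(1-s')\pi,\qquad P'(\alpha,dx)=\frac{1-p}{2p}\,s'(x)\pi(dx).$$

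It leaves $\pi^*_{p'}$ invariant, where $p'=2p/(1+p)$, and has re-entry density $s'$. It reaches $\alpha$ almost surely from every point, and its tours join to form $\{Z'_n\}$. Apply Theorem 2.1. $\square$

### A.3 Sufficiency in Theorem 2.3

Let $W_t=\min\{T_j-t:T_j\ge t\}$ be the wait for a regeneration. The event $W_t>i$ requires a tour that starts at some time $t-v$, with $1\le v\le t$, and lasts more than $i+v$ steps. At most one tour starts at each time. Conditioning at its start and using (9), we obtain for every rule

$$\mathbb P(W_t>i)\le\sum_{v=i+1}^{i+t}q_v. \tag{11}$$

We also use the following case of (2):

$$m_n\le e^{-\sqrt n}+F(n^{-1/2}). \tag{12}$$

**Part 1.** Assume (5). Since

$$\sum_n\frac{F(n^{-1/2})}{n}=\int\sum_{1\le n<s^{-2}}\frac1n\,d\pi\le1+2\pi(\log(1/s)),$$

the series $\sum_vq_v$ converges. By (11),

$$\sup_t\mathbb P(W_t>\ell)\le\rho_\ell:=\sum_{v>\ell}q_v\longrightarrow0.$$

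This estimate takes the place of containment. As in Roberts and Rosenthal (2007), we now compare the process with one whose kernel is frozen.

Take $P,P'\in\mathcal P(s)$, write $d=d(P,P')$, and use primes for objects belonging to $P'$. By (1), $\pi(|s_P-s_{P'}|)\le d$, so $\|\nu_P-\nu_{P'}\|\le2d/\sigma_P$. Also $\pi(|e-e'|)\le d$ and $\pi(e)=\sigma_P$. Therefore

$$\int\|Q(x,\cdot)-Q'(x,\cdot)\|\,\pi(dx)\le4d.$$

Since $\nu_PQ^i\le\pi/\sigma$ for all $i$, telescoping the powers gives

$$\|\nu_PQ^n-\nu_{P'}Q'^n\|\le(2+4n)\,d/\sigma. \tag{13}$$

Fix $|h|\le1$, $\ell\ge1$ and $t\ge2\ell$. Put $g_P(n)=\nu_PQ^nh$. Define the $\mathcal F_{j-1}$-measurable variable

$$D_j=\begin{cases}g_{P_j}(t-T_{j-1}),&T_{j-1}\le t,\\ h(Z_t),&T_{j-1}>t.\end{cases}$$

On $\{T_{j-1}\le t\}$, the renewal equation for the fixed kernel $P_j$ reads

$$D_j=\mathbb E\bigl[h(Z_t)1_{\{T_j>t\}}+g_{P_j}(t-T_j)1_{\{T_j\le t\}}\mid\mathcal F_{j-1}\bigr].$$

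Consequently,

$$\mathbb E[D_{j+1}-D_j\mid\mathcal F_{j-1}]=\mathbb E\bigl[1_{\{T_j\le t\}}(g_{P_{j+1}}-g_{P_j})(t-T_j)\mid\mathcal F_{j-1}\bigr]. \tag{14}$$

On $\{T_{j-1}>t\}$ both sides vanish, so (14) holds there too.

Let $J$ be the first $j$ with $T_{j-1}\ge t-2\ell$. Multiply (14) by the indicator of $\{j\ge J\}\in\mathcal F_{j-1}$, take expectations, and sum over $j\le t+1$. The left side becomes $\mathbb Eh(Z_t)-\mathbb ED_J$. The right side involves only regeneration times in $(t-2\ell,t]$, and is bounded using (13).

On $\{W_{t-2\ell}\le\ell\}$, inequality (4) gives $|D_J-\pi(h)|\le2m_\ell/\sigma$. Elsewhere this difference is at most 2. Taking the supremum over $h$ yields

$$\|\mathcal L(Z_t)-\pi\|\le2\rho_\ell+\frac{2m_\ell}{\sigma}+\frac{8\ell}{\sigma}\sum_{u=t-2\ell+1}^{t}\mathbb E\,d(\Gamma_{u-1},\Gamma_u). \tag{15}$$

Because $d\le2$, the last sum tends to zero as $t\to\infty$ for a diminishing rule. Then let $\ell\to\infty$.

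**Part 2.** Assume (6). By (12), $m_n\log n\to0$.

Fix $|h|\le1$ and consider the sum of $\bar h(Z_u)$ over the window $t\le u<t+\ell$. Compare it with

$$\sum_j1_{\{t\le T_{j-1}<t+\ell\}}H_j(\bar h).$$

This sum has only terms with $j\le t+\ell$, and has mean zero by (9).

The two sums differ by at most $W_t\wedge\ell$ initial terms, and by the terms of those tours that fall beyond the window. A tour starting at $t+\ell-v$ has $(N-v)^+$ such terms. Using $|\bar h|\le2$, (3) and (11), we get, for every integer $i\ge1$,

$$\Bigl\|\frac1\ell\sum_{u=t}^{t+\ell-1}\mathcal L(Z_u)-\pi\Bigr\|\le\frac{2i}{\ell}+\frac4\sigma\,m_{\lfloor i/2\rfloor}\log(1+t)+\frac{2}{\sigma\ell}\sum_{v=1}^{\ell}m_v. \tag{16}$$

Write $Z'_n=Z_{M_n}$. The index $M_n$ is independent of $\{Z_t\}$. It has a shifted negative binomial law with mean $2n+1$ and variance $2n+2$. This law is unimodal with largest mass $O(n^{-1/2})$, so $\|\mathcal L(M_n)-\mathcal L(M_n+1)\|=O(n^{-1/2})$.

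Take $\ell=\lceil n^{1/3}\rceil$ and $i=\lceil n^{1/4}\rceil$. Adding an independent uniform element of $\{0,\ldots,\ell-1\}$ to $M_n$ changes its law by $O(n^{-1/6})$. Average (16) over $t=M_n$, using $\mathbb E\log(1+M_n)\le\log(2n+2)$. All three terms tend to zero, and none depends on the rule. $\square$

### A.4 Necessity in Theorem 2.3

For a measurable $a:E\to(0,1]$ with $\inf a>0$, define

$$R_a(x,dy)=(1-a(x))\delta_x(dy)+\frac{a(x)a(y)}{\pi(a)}\pi(dy). \tag{17}$$

This kernel is $\pi$-reversible. It is uniformly ergodic, since it dominates $(\inf a)\,a\pi/\pi(a)$. We use it as the inner kernel in (8).

The idea is to make a tour that starts $v$ steps before a chosen time occasionally stay for about $v$ steps at a point where $s<1/v$.

Fix integers $t\ge V\ge L+2$ with $L\ge2/\sigma$, and a number $\lambda\in[1/L,1]$. For $v\ge L$, let $A_v=\{s<1/v\}$. Let $a_v$ equal $1/v$ on $A_v$ and $\lambda$ elsewhere. Under the *$(t,L,\lambda)$-strategy*, a tour starting at time $T<t$ uses $R_{a_v}$ with parameter $v=\max(t-T,L)$.

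**Lemma A.2** *Suppose that this strategy is followed from a regeneration time $S\le t-V$. Conditionally on the earlier tours,*

$$\mathbb P\bigl(s(Z_u)<1/L\text{ for all }t\le u\le t+L\bigr)\ge4^{-4}\Bigl[1-\exp\Bigl(-\frac{\lambda\sigma}{8}\sum_{v=L+2}^{V}\frac{F(1/v)}v\Bigr)\Bigr]. \tag{18}$$

**Proof:** Call a time $u\in[S,t)$ *trapped* if $Z_u\in A_v$, where $v$ is the parameter of the tour containing $u$.

Since $\pi(a_v)\le\lambda$, we have $R_{a_v}(x,dy)\ge a_v(y)\pi(dy)$ for $x\notin A_v$. So from an untrapped time, the tour ends at the next step with probability at least

$$\lambda\pi(s1_{A_v^c})\ge\lambda(\sigma-1/L)\ge\lambda\sigma/2.$$

It continues into $A_v$ with probability at least $(1-1/v)F(1/v)/v\ge F(1/v)/(2v)$.

Let $u$ be untrapped, and now set $v=t-u-1$, assumed to be at least $L+1$. With conditional probability at least $\lambda\sigma/2$, a tour with parameter $v$ starts at $u+1$. Either it starts trapped, or it becomes trapped at the next step with probability at least $F(1/v)/(2v)$. Thus one of $u+1,u+2$ is trapped with conditional probability at least $\lambda\sigma F(1/v)/(4v)$.

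Apply this successively for $v=V-1,V-3,\ldots$, as long as $v\ge L+1$. Since $F(1/v)/v$ is nonincreasing, its sum over these values is at least half the sum in (18). So the bracket in (18) is a lower bound for the probability that some time in $[S,t-L]$ is trapped.

At the first such time, the current tour has parameter $v=t-T\ge L\ge2$, where $T$ is its starting time. It stays at its current state for $2v$ more steps with probability at least $(1-1/v)^{4v}\ge4^{-4}$. These steps cover $[t,t+L]$, because $T+2v=t+v\ge t+L$. $\square$

We build a rule in stages, with $t_0=0$. Tours starting in $[t_{i-1},t_i)$ follow the $(t_i,L_i,\lambda_i)$-strategy. Let $S_i$ be the first regeneration time at or after $t_{i-1}$. It is finite, and its law depends only on the earlier stages. Choose an integer $b_i\ge t_{i-1}$ with $\mathbb P(S_i\le b_i)\ge1/2$. Then choose $L_i,\lambda_i,V_i$ as below, and put $t_i=b_i+V_i$.

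**Part 1.** If (5) fails, then

$$\sum_v\frac{F(1/v)}v=\int\sum_{1\le v<1/s}\frac1v\,d\pi=\infty.$$

Take $L_i=i+\lceil2/\sigma\rceil$ and $\lambda_i=1/L_i$. Choose $V_i$ so large that the bracket in (18) is at least $1/2$. Then

$$\mathbb P(s(Z_{t_i})<1/L_i)\ge4^{-5},$$

whereas $F(1/L_i)\to0$. So $\mathcal L(Z_t)$ does not converge to $\pi$ in total variation.

Every inner kernel of stage $i$ satisfies $\sup_x\|R(x,\cdot)-\delta_x\|\le2/L_i$. The stage of the tour in progress tends to infinity almost surely. Hence the rule is diminishing almost surely, even with a supremum over states.

**Part 2.** If (6) fails, there are $c>0$ and arbitrarily large integers $V$ with $F(1/V)\log V\ge c$. Take $\lambda_i=1$ and $L_i=\lceil V_i^{2/3}\rceil$, where $V_i\ge\max(b_i,i)$ is such an integer. Choose it large enough that $2/\sigma\le L_i\le V_i-2$ and

$$\sum_{v=L_i+2}^{V_i}\frac{F(1/v)}v\ge F(1/V_i)\log\frac{V_i}{L_i+2}\ge\frac c4.$$

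By Lemma A.2, the probability that $s(Z_u)<1/L_i$ throughout $[t_i,t_i+L_i]$ is bounded away from zero.

Choose $n_i$ so that $2n_i+1$ is within one of $t_i+L_i/2$. Since $t_i\le2V_i$, the variance of $M_{n_i}$ is $O(V_i)=o(L_i^2)$. By Chebyshev's inequality, $M_{n_i}\in[t_i,t_i+L_i]$ with probability tending to one. Therefore

$$\liminf_i\mathbb P(s(Z'_{n_i})<1/L_i)>0,$$

while $F(1/L_i)\to0$. This completes the proofs of Theorem 2.3 and Corollary 3.2. $\square$

### A.5 The Strong Law

**Lemma A.3** *Suppose that $g\ge0$ and $\pi(g(1+\log(1/s)))<\infty$. Under every rule, almost surely,*

$$\sum_{j\le n}\bigl(H_j(g)-\pi(g)/\sigma_j\bigr)=o(n),\qquad H_n(g)=o(n).$$

**Proof:** For each $j$, write $g=g_j^{(1)}+g_j^{(2)}+g_j^{(3)}$ by restricting $g$ to $\{g\le js\}$, $\{js<g\le j\}$ and $\{g>j\}$ respectively. Applying (9) conditionally on $\mathcal F_{j-1}$ gives

$$\sum_j\frac{\mathbb EH_j(g_j^{(1)})^2}{j^2}\le\frac4\sigma\int\frac{g^2}{s}\sum_{j\ge g/s}\frac1{j^2}\,d\pi\le\frac{8\pi(g)}\sigma,$$

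$$\sum_j\frac{\mathbb EH_j(g_j^{(2)})}{j}\le\frac1\sigma\int g\sum_{g\le j<g/s}\frac1j\,d\pi\le\frac{\pi(g(1+\log(1/s)))}{\sigma},$$

$$\sum_j\mathbb P\bigl(H_j(g_j^{(3)})\ne0\bigr)\le\frac1\sigma\sum_j\pi\{g>j\}\le\frac{\pi(g)}\sigma.$$

All sums run over $j\ge1$.

The first bound, martingale convergence and Kronecker's lemma give $\sum_{j\le n}(H_j(g_j^{(1)})-\pi(g_j^{(1)})/\sigma_j)=o(n)$. The second bound and Kronecker's lemma give $\sum_{j\le n}H_j(g_j^{(2)})=o(n)$. By the third bound, only finitely many $H_j(g_j^{(3)})$ are nonzero.

Since $\pi(g_j^{(1)})\to\pi(g)$ and $\sigma_j\ge\sigma$, the first assertion follows. Taking differences gives the second. $\square$

**Proof of Theorem 3.1:** Assume (7) and fix $\eta>0$. Put $g_\pm=(\pm\bar h-\eta)^+$. Then $|\bar h-(g_+-g_-)|\le\eta$, and so $|\pi(g_+-g_-)|\le\eta$.

Apply Lemma A.3 to $g_+$ and $g_-$. At most $t$ tours are complete by time $t$, and the incomplete tour contributes $o(t)$ to the sums of $g_\pm$. Thus, almost surely,

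$$\limsup_t\Bigl|\frac1t\sum_{u<t}\bar h(Z_u)\Bigr|\le\eta+\eta/\sigma.$$

Let $\eta\downarrow0$ along a sequence.

Conversely, suppose that (7) fails for some $\eta$. Put $w=\max(|\bar h|,\eta)$ and $B=\{|\bar h|>\eta\}$. Then $\pi(w)<\infty$ and $\int_Bw\log(1/s)\,d\pi=\infty$.

Let the $j$th tour use (8) and (17) with $a=a_j:=\min(1/2,w/j)$. Define

$$B_j=\{y\in B:s(y)<w(y)/j\le1/2\}.$$

Let $G_j$ be the event that this tour has $X_1=\cdots=X_n=y$ for some $y\in B_j$, with $n=\lceil j/w(y)\rceil$.

For $j\ge2\eta$ we have $a_j\ge\eta/j$ and $\pi(a_j)\le\pi(w)/j$. Hence $R_{a_j}(x,dy)\ge\eta\,a_j(y)\pi(dy)/\pi(w)$ for all $x$. Given a jump to $y\in B_j$, the required survivals and holds have probability at least $(1-a_j(y))^{2n}$. This is at least $4^{-3}$, because $a_j(y)\le1/2$ and $2n\le3/a_j(y)$. It follows that

$$\mathbb P(G_j)\ge\frac{\eta}{64\,\pi(w)}\cdot\frac{\pi(w1_{B_j})}{j}.$$

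This also holds for $j<2\eta$, when $B_j$ is empty. Moreover,

$$\sum_{2w\le j<w/s}\frac1j\ge\log\frac{w/s}{2w+1}\ge\log(1/s)-\log(2+1/\eta).$$

Therefore $\sum_j\mathbb P(G_j)=\infty$.

Fix $C>1/\sigma$ and put $I_j=\{T_{j-1}\le Cj\}$. By (3) and Markov's inequality, $\mathbb P(I_j^c)\le1/(C\sigma)$. We claim that

$$\Sigma:=\sum_j\mathbb P(G_j)1_{I_j}$$

is infinite with probability at least $1-1/(C\sigma)$. Otherwise, for some finite $c$, the event $A=\{\Sigma\le c\}$ has probability greater than $1/(C\sigma)$. Then $\inf_j\mathbb P(A\cap I_j)>0$, so $\mathbb E(\Sigma1_A)=\infty$, which is impossible.

The tours are independent, so $\mathbb P(G_j\cap I_j\mid\mathcal F_{j-1})=\mathbb P(G_j)1_{I_j}$. By the conditional Borel–Cantelli lemma, $G_j\cap I_j$ occurs infinitely often with probability at least $1-1/(C\sigma)$.

On $G_j\cap I_j$, two partial sums of $\bar h(Z_u)$, both with indices between $j$ and $(C+1/\eta)j+2$, differ by $nw(y)\ge j$ in absolute value. This cannot happen infinitely often if the partial sums are $o(t)$. Letting $C\to\infty$ shows that convergence to $\pi(h)$ fails almost surely. $\square$
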